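# Gap-Dependent Regret for Arbitrary Loss Sequences in Bandits with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a gap-dependent regret bound for bandits with $N$ experts that holds for every loss sequence, with finitely many actions or with linear losses. The gap of an expert is the largest amount by which it has ever trailed the leader, and the regret over $T$ rounds is governed by a sum of inverse gaps. For $N\ge T^4$ and every profile of gaps, the bound is the minimax regret up to a factor $(\ln T)^2$ and an additive polylogarithmic term. One consequence is that every oblivious adversarial multiarmed bandit has polylogarithmic regret once each arm is shifted by a small random constant.

## 1. Introduction

The difficulty of a stochastic bandit is measured by its gaps: an arm that is worse by $\Delta$ costs about $(\ln T)/\Delta$. Adversarial bandits have a worst-case rate of $\sqrt T$. Starting with Bubeck and Slivkins (2012), many algorithms have been designed to achieve both rates, so that easy problems can be exploited without trusting a model. We ask how easy an *individual* loss sequence is, given only the gaps between its cumulative losses.

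Two lines of work give partial answers. The first relies on self-bounding inequalities (Wei and Luo, 2018; Zimmert and Seldin, 2021). It gives optimal stochastic rates and extends to expert advice and linear losses (Dann et al., 2023). However, it needs one expert to be better in expectation in essentially every round, and it counts violations as corruption. If the best expert loses in one round out of ten, the guarantee is again of order $\sqrt T$. Fast rates for contextual bandits without a gap between policies are known under stochastic assumptions (Foster et al., 2021; Girard et al., 2025).

The second line adds gap estimation to exponential weights. Seldin and Slivkins (2014) obtain $(\ln T)^3$ regret for multiarmed bandits whenever one arm stays linearly ahead in cumulative loss. Seldin and Lugosi (2017) reduce the stochastic regret to $(\ln T)^2$, but lose the guarantee for cumulative gaps. They ask whether a better importance-weighted gap estimator could restore it. Cumulative gaps also appear in the adversarial zooming bounds of Podimata and Slivkins (2021), which are of order at least $\sqrt T$.

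We construct a gap estimator that needs no assumption on the losses. Let $D_t(h)$ be the largest amount by which expert $h$ has trailed the leader before round $t$. Let $D_t(a)$ be the minimum of $D_t(h)$ over the experts that recommend action $a$ in round $t$, and let $a_t$ minimize $D_t(a)$. Up to a constant factor, the regret of our algorithm is at most the expectation of

$$
\ln(NT)+\inf_{r\ge1}\Big\{r+\ln(NT)\sum_{t=1}^T\sum_{a\ne a_t}\frac1{r+D_t(a)}\Big\}.
$$

With $K$ actions, $D_t(a)\ge0$ gives $\sqrt{KT\ln(NT)}$, and $D_t(a)\approx t\Delta(a)$ gives the familiar sum of inverse gaps. The strengths and limitations of the result are as follows.

- (+) It holds against adaptive adversaries, and the leader may change arbitrarily often. The algorithm knows neither the gaps nor the horizon.
- (+) For large expert classes it is nearly optimal for every profile of gaps, even among algorithms that are told the profile.
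- (+) Gaps are running maxima. An expert that once fell far behind stays cheap, even if it later wins.
- (+) It shows that $\sqrt T$ regret is exceptional in adversarial multiarmed and combinatorial bandits. One time-independent perturbation of the losses removes it.
- (−) The worst-case bound has $\ln(NT)$ in place of $\ln N$, the constants are large, and each round processes all $N$ experts.

Section 2 defines the game and Section 3 recalls two benchmarks. Section 4 presents the algorithm and Section 5 the regret bounds. The main proofs are in Sections 6–8, followed by a discussion in Section 9.

## 2. Problem Setting

There are $N\ge2$ experts. In round $t$ an adversary chooses an advice vector $x_t(h)$ for each expert $h$. It also chooses an affine function whose values $\ell_t(h)$ at these vectors lie in $[0,1]$. Its choices may be random and may depend on the past.

The learner sees the advice, picks an expert $H_t$, and observes $O_t\in[0,1]$ with conditional mean $\ell_t(H_t)$. The noiseless case $O_t=\ell_t(H_t)$ is included. We write $\mathbb E_t$ for expectation given the past and the adversary's choices in round $t$. With $L_t(h)=\sum_{s\le t}\ell_s(h)$, the regret is

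$$
R(T)=\mathbb E\Big[\sum_{t=1}^T\ell_t(H_t)-\min_hL_T(h)\Big].
$$

Throughout, $T\ge2$ and $\Lambda=\ln(NT)$.

**Gaps.** For a set $S$ of experts, let $\dim_t(S)$ be the dimension of the affine hull of $\{x_t(h):h\in S\}$, with $\dim_t(\emptyset)=0$. Let $d\ge 1$ bound these dimensions. For $i=1,\dots,d$ define

$$
D_t(h)=\max_{0\le s<t}\Big(L_s(h)-\min_{h'}L_s(h')\Big),\qquad
\Gamma_t(i)=\min\big\{g\ge0:\dim_t\{h:D_t(h)\le g\}\ge i\big\},
$$

where $\min\emptyset=\infty$. For an array $\gamma=(\gamma_t(i))$ with entries in $[0,\infty]$ put

$$
\Psi(\gamma)=\inf_{r\ge1}\Big\{r+\Lambda\sum_{t=1}^T\sum_{i=1}^d\frac1{r+\gamma_t(i)}\Big\}.
$$

**Finitely many actions.** If each expert recommends one of $K$ actions, we take the advice to be the standard basis vectors of $\mathbb R^K$, and $d=K-1$. Then $\Gamma_t(1),\dots,\Gamma_t(d)$ are the sorted numbers $D_t(a)$, $a\ne a_t$, from the introduction. Contextual bandits are the case where experts are policies. Multiarmed bandits have one constant expert per action.

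**Stochastic regime.** For a stochastic multiarmed bandit, let $\ell_t(a)$ be the mean loss of arm $a$ and $O_t$ the sampled loss. Then $D_t(a)=(t-1)\Delta(a)$, where $\Delta(a)$ is the usual suboptimality gap.

## 3. Known Results

The next two theorems serve only as benchmarks. The first concerns pseudo-regret, where the minimum over experts is outside the expectation.

**Theorem 1 (Dann et al., 2023).** *With $K$ actions, there is an algorithm with pseudo-regret $O(\sqrt{KT\ln N})$ and the following further guarantee. Suppose that $\mathbb E[\ell_t(h)-\ell_t(h^*)]\ge\Delta-C_t$ for all $t$ and $h\ne h^*$, with $C_t\ge 0$. Then its pseudo-regret is $O(A+\sqrt{AC})$, where $A=K\ln N\ln T/\Delta$ and $C=\sum_tC_t$.*

**Theorem 2 (Auer and Chiang, 2016).** *Let $\beta<2$ and $\frac12<\alpha<1$. Suppose an algorithm has pseudo-regret $O((\ln T)^\beta)$ uniformly over two-armed stochastic bandits with gap $1/8$. Then its worst-case regret against adaptive adversaries is $\Omega(T^\alpha)$.*

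Our proofs use Ville's inequality: a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P\{\sup_tM_t\ge z\}\le1/z$ for all $z>0$.

## 4. Gap Estimation for Arbitrary Loss Sequences

The algorithm maintains a gap estimate $g_t(h)$ for each expert. The estimates take the values $2^jg_{\min}$, $j\ge0$, which we call *levels*. Set

$$
g_{\min}=16\ln(4N),\qquad \eta(g)=\frac{\ln(Ng^2)}g,\qquad \omega(g)=\frac1{Ng^2}=e^{-g\eta(g)} .
$$

Expert $h$ has learning rate $\eta_t(h)=\eta(g_t(h))$.

As in the EXP3++ algorithm of Seldin and Slivkins (2014), the learner samples from a distribution $\tilde\rho_t$ obtained by adding exploration to a Gibbs distribution $\rho_t$. It estimates the advantage of each expert over $\rho_t$,

$$
y_t(h)=\sum_{h'}\rho_t(h')\ell_t(h')-\ell_t(h).
$$

Let $m_t$ and $\Sigma_t$ be the mean and covariance of the advice under $\tilde\rho_t$, and let $\Sigma_t^+$ be the pseudoinverse. Let $\bar x_t$ be the mean of the advice under $\rho_t$. Define

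$$
z_t(h)=(\bar x_t-x_t(h))^\top\Sigma_t^+(x_t(H_t)-m_t)\,O_t,\qquad
v_t(h)=(\bar x_t-x_t(h))^\top\Sigma_t^+(\bar x_t-x_t(h)),
$$

and $b_t(h)=\min\{1,\eta_t(h)v_t(h)\}$. If $b_t(h)<1$, let $\hat y_t(h)$ be $z_t(h)$ clipped to $[-1/\eta_t(h),1/\eta_t(h)]$. Otherwise let $\hat y_t(h)=0$. Finally, put $\xi_t(h)=\hat y_t(h)+2b_t(h)$.

**Algorithm 1.** Start with $g_1(h)=g_{\min}$, $w_1(h)=\omega(g_{\min})$ and $U(h)=0$ for all $h$. Set $B_0=\lambda_0=0$ and $f_0=g_{\min}$. For $t=1,2,\dots$:

1. Let $F_t$ be the set of experts with the smallest $g_t(h)$. Let $\rho_t$ be proportional to $w_t$ on $F_t$ and zero elsewhere.
2. Draw $H_t$ from $\tilde\rho_t(h)=\big(1-\frac12\sum_{h'}w_t(h')\big)\rho_t(h)+\frac12w_t(h)$ and observe $O_t$.
3. Set $w'_t(h)=w_t(h)e^{\eta_t(h)(\xi_t(h)-\mu_t)}$, where $\mu_t\ge0$ is the smallest number for which $\sum_hw'_t(h)\le\frac12$.
4. Set $\lambda_t=\lambda_{t-1}+\mu_t$ and $B_t=B_{t-1}+20\sum_h\tilde\rho_t(h)b_t(h)$. Let $f_t$ be the smallest level that is at least $(\lambda_t+B_t)/50$.
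5. For each $h$, add $\hat y_t(h)+b_t(h)$ to $U(h)$. If $U(h)\le-110g_t(h)$, set $g_{t+1}(h)=\max\{f_t,2g_t(h)\}$. Otherwise set $g_{t+1}(h)=\max\{f_t,g_t(h)\}$.
6. If $g_{t+1}(h)=g_t(h)$, set $w_{t+1}(h)=w'_t(h)$. Otherwise set $w_{t+1}(h)=\omega(g_{t+1}(h))$ and $U(h)=0$.

The test in Line 5 doubles an estimate only after $\rho_t$ has gained enough on the expert to pay for learning about it more slowly. The weights use the bonus $2b_t$, whereas the test uses $b_t$. Because the weights are bounded, this difference prevents estimation variance from accumulating unnoticed. The floor $f_t$ tunes the largest learning rate. It also lets experts that have fallen behind rejoin $F_t$ when exploring them proves profitable.

Several ingredients come from earlier work. Paying for rarer exploration with negative regret is an idea of Auer and Chiang (2016). The bonus follows EXP3.P and EXP4.P (Auer et al., 2002; Beygelzimer et al., 2011). The estimator $z_t$ is a centered form of that of Dani et al. (2007). Expert-specific learning rates appear in Wintenberger (2017), Bubeck et al. (2017) and Chen et al. (2021), and small bets against a baseline in Even-Dar et al. (2008).

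**Proposition 3.** *For any adversary there is a random variable $X\ge0$ with $\mathbb E[X]\le\frac12$ such that, almost surely, for all $t$ and $h$,*

$$
D_t(h)\le932\,g_t(h)+2X\qquad\text{and}\qquad\sum_{s=1}^ty_s(h)\le6f_t+B_t+X .
$$

The proof is in Section 6. The first inequality says that gaps are never badly underestimated. The second says that large estimates are harmless: the bound on the regret of $\rho_t$ against $h$ does not involve $g_t(h)$.

## 5. Regret Guarantee and a Matching Lower Bound

**Theorem 4.** *There is a universal constant $c$ such that, for every adversary and every $T\ge2$, Algorithm 1 satisfies*

$$
R(T)\le c\,\big(\Lambda+\mathbb E[\Psi(\Gamma)]\big).
$$

*In particular, $R(T)=O(\sqrt{dT\Lambda})$.*

The proof is in Section 7. For the converse, take $K\ge2$ actions. A *profile* is an array with $\gamma_t(1)\le\dots\le\gamma_t(K-1)$, entries in $[0,t-1]\cup\{\infty\}$, and $\gamma_t(1)<\infty$. A game *has profile $\gamma$* if $\Gamma_t(i)\ge\gamma_t(i)$ for all $t\le T$ and all $i$. On every such game Algorithm 1 has regret $O(\Lambda+\Psi(\gamma))$.

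**Theorem 5.** *Let $N\ge T^4$ and let $\gamma$ be any profile with $\Psi(\gamma)\ge2000K\Lambda\ln T$. Consider any algorithm, which may know $\gamma$ and may play actions that no expert recommends. There is a deterministic, oblivious, noiseless game with profile $\gamma$ on which*

$$
R(T)\ge\frac{\Psi(\gamma)}{10^5(\ln T)^2}.
$$

The proof is in Section 8. We now give three consequences of Theorem 4, all proved in Appendix B. The first places no gap condition on the adversary.

**Corollary 6 (perturbed adversaries).** *Let the experts be $N$ distinct fixed vectors in $\{0,1\}^n$, and let $\ell^0_1,\ell^0_2,\dots$ be any affine functions fixed in advance. Draw $u\in\mathbb R^n$ once, with independent coordinates whose densities are at most $\phi$, where $\phi\ge1$. Suppose that the losses $\ell_t(x)=\ell^0_t(x)+\langle u,x\rangle$ lie in $[0,1]$. Then*

$$
\mathbb E_u[R(T)]=O\big(n\phi\,\Lambda(\ln T)^2\big).
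$$

*Moreover, for almost every $u$ we have $R(T)=O((\ln T)^4)$ as $T\to\infty$.*

For example, take any $K$-armed loss sequence in $[0,1-\sigma]$ and shift each arm by an independent constant drawn uniformly from $[0,\sigma]$. The regret becomes $O(K\ln(KT)(\ln T)^2/\sigma)$. Smoothed online learning (Rakhlin et al., 2011) uses fresh noise in every round. Here the losses are deterministic once the shifts are drawn, and the best arm may still change infinitely often.

**Corollary 7 (linearly growing gaps).** *Let $\Delta_1,\dots,\Delta_d\in(0,1]$, $C\ge0$, and $A=\Lambda\sum_i1/\Delta_i$.*

*(a) If $\Gamma_t(i)\ge\Delta_i(t-1)-C$ for all $t\le T$ and all $i$, then $R(T)=O(A\ln T+\sqrt{AC})$.*

*(b) Suppose a multiarmed bandit is stochastic with suboptimality gaps $\Delta_i$ for $\tau\ge1$ rounds and arbitrary afterwards. Then $R(T)=O(A(\ln T+T/\tau))$.*

Part (a) gives regret $O(\sum_{a\ne a^*}\ln(KT)\ln T/\Delta(a))$ in the stochastic regime with a unique best arm $a^*$. By Theorem 2, the exponent of the logarithm cannot be lowered for our notion of regret.

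Part (a) also covers both intermediate regimes of Seldin and Slivkins (2014), when the best arm is unique. A cumulative gap that holds from round $\tau$ on corresponds to $C=\tau$, and moderate contamination at most halves the gaps. This answers the question of Seldin and Lugosi (2017). It also recovers the rate of Theorem 1, with $\Lambda$ in place of $\ln N$, from a condition on cumulative losses alone. Part (b) shows that the regret stays polylogarithmic if only the first one percent of the game is stochastic.

For contextual bandits no gap between policies is needed. Fix an expert $h^*$ and let $n_t(h)$ count the rounds up to $t$ in which the advice of $h$ differs from that of $h^*$. Call $t_1<\dots<t_k$ a *chain* if, for each $j$, some expert disagrees with $h^*$ at $t_j$ and agrees with it at $t_1,\dots,t_{j-1}$. For a policy class, the length of a chain is at most the policy eluder dimension (Foster et al., 2021).

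**Corollary 8 (cumulative margin).** *Suppose that all chains have length at most $\mathfrak e$, where $\mathfrak e\ge1$ is an integer. Suppose also that $L_t(h)-L_t(h^*)\ge\Delta n_t(h)-C$ for all $h$ and $t\le T$, where $\Delta\in(0,1]$ and $C\ge0$. Then $R(T)=O(A\ln T+\sqrt{AC})$ with $A=d\,\mathfrak e\Lambda/\Delta$.*

## 6. Proof of Proposition 3

The proof has four steps. We first collect all random deviations in one variable. We then bound an expert's advantage while it stays at one level, and sharpen the bound for experts placed on the floor $f_t$. Finally, we sum over levels.

We begin with some elementary facts. The function $\eta$ is decreasing on $[2,\infty)$. With $k=\ln(4N)\ge\ln8$ we have $\ln(Ng_{\min}^2)=k+\ln64+2\ln k\le4k$. Also $g_{\min}>33$. Hence every level $g$ satisfies the first two inequalities below, and summing over levels gives the third:

$$
\eta(g)\le\tfrac14,\qquad\frac1{\eta(g)}\le\frac g7,\qquad\sum_g\frac{N\omega(g)}{\eta(g)}\le\sum_g\frac1{7g}\le\frac1{100}.\tag{1}
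$$

Lines 3 and 6 give $\sum_hw_t(h)\le\frac12+N\omega(g_{\min})\le1$. Therefore $\rho_t\le2\tilde\rho_t$ and $w_t\le2\tilde\rho_t$. The sequences $g_t(h)$, $f_t$, $\lambda_t$ and $B_t$ are nondecreasing, and

$$
g_t(h)\ge f_{t-1},\qquad\frac{\lambda_t+B_t}{50}\le f_t\le g_{\min}+\frac{\lambda_t+B_t}{25}.\tag{2}
$$

The following lemma, proved in Appendix A, is the only place where the feedback model is used.

**Lemma 9.** *For all $t$ and $h$, with $\eta=\eta_t(h)$:*

*(a) $\mathbb E_t\big[e^{\pm\eta(\hat y_t(h)-y_t(h))}\big]\le e^{\eta b_t(h)}$;*

*(b) $\mathbb E_t\big[e^{\eta\xi_t(h)}\big]\le1+\eta\,(y_t(h)+10b_t(h))$;*

*(c) $\sum_{h'\in S}\tilde\rho_t(h')v_t(h')\le3\dim_t(S)$ for every $S\supseteq F_t$.*

**Step 1: A bound for the deviations.** Let $\underline g_t=\min_hg_t(h)$ and $Q_t=\sum_h\rho_t(h)e^{\eta(\underline g_t)\xi_t(h)}$. Since $\sum_h\rho_t(h)y_t(h)=0$ and $\rho_t\le2\tilde\rho_t$, Lemma 9(b) gives

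$$
\mathbb E_t[Q_t]\le e^{\eta(\underline g_t)(B_t-B_{t-1})}.
$$

Note that $B_t$ is determined before $H_t$ is drawn. For each level $g$ consider the $2N+1$ processes

$$
\sum_{s\le t}\mathbb 1\{g_s(h)=g\}\big(\pm(y_s(h)-\hat y_s(h))-b_s(h)\big),\qquad
\sum_{s\le t}\mathbb 1\{\underline g_s=g\}\Big(\frac{\ln Q_s}{\eta(g)}-(B_s-B_{s-1})\Big).
$$

If $Z_t$ is any one of them, then $e^{\eta(g)Z_t}$ is a supermartingale, by Lemma 9(a) or by the bound on $Q_t$. Ville's inequality gives

$$
\mathbb E\Big[\big(\sup_tZ_t-g\big)_+\Big]\le\int_0^\infty e^{-\eta(g)(g+x)}dx=\frac{\omega(g)}{\eta(g)}.
$$

Denote these positive parts by $X^\pm_{h,g}$ and $X_g$, and let $X$ be the sum of all of them. By (1), $\mathbb E[X]\le3/100$.

**Step 2: Bounds for one phase.** A *phase* of expert $h$ is a maximal interval of rounds on which $g_t(h)$ is constant. Consider a phase at level $g$ that starts in round $s$, and a round $t$ in it. Let $Y$, $U$ and $\Xi$ be the sums of $y(h)$, $\hat y(h)+b(h)$ and $\xi(h)$ over rounds $s,\dots,t$. Since $\hat y-b=3(\hat y+b)-2\xi$, Step 1 gives

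$$
3U-2\Xi-g-X^-_{h,g}\;\le\;Y\;\le\;U+g+X^+_{h,g}.\tag{3}
$$

By Lines 3 and 6,

$$
1\ge w_t(h)=\exp\Big(\eta(g)\big(-g+\Xi-\xi_t(h)-\lambda_{t-1}+\lambda_{s-1}\big)\Big).
$$

We have $\lambda_{t-1}\le50g$ by (2), and $\xi_t(h)\le1/\eta(g)+2\le g$ by (1). Hence $U\le\Xi\le52g$.

The test in Line 5 did not fire in rounds $s,\dots,t-1$, and $\hat y_t(h)\ge-g$. Hence $U\ge-111g$. Substituting in (3),

$$
-438g-X^-_{h,g}\;\le\;Y\;\le\;53g+X^+_{h,g}.\tag{4}
$$

If the test fires in round $t$, then (3) also gives

$$
Y\le-109g+X^+_{h,g}.\tag{5}
$$

**Step 3: A sharper bound for phases that start on the floor.** Call the phase *basic* if $g=f_{s-1}$. In a basic phase, (2) shows that all experts have level at least $g$ from round $s$ on. Before round $s$ the level of $h$ was below $g$. Thus $s$ is the first round with $\underline g_s=g$, expert $h$ belongs to $F_u$ throughout the phase, and $F_s\supseteq F_{s+1}\supseteq\dots\supseteq F_t$.

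The factor $e^{-\eta(g)\mu_u}$ is common to all experts in $F_u$. Consequently,

$$
\rho_{u+1}(h)\ge\frac{\rho_u(h)e^{\eta(g)\xi_u(h)}}{Q_u}\quad(s\le u<t),\qquad 1\ge\frac{\rho_t(h)e^{\eta(g)\xi_t(h)}}{Q_t}.
$$

Also $\rho_s(h)\ge w_s(h)=e^{-g\eta(g)}$. Chaining these inequalities and using Step 1,

$$
\Xi\le g+\sum_{u=s}^t\frac{\ln Q_u}{\eta(g)}\le2g+B_t-B_{s-1}+X_g .
$$

By (3) and $U\le\Xi$, a basic phase satisfies

$$
Y\le3g+B_t-B_{s-1}+X_g+X^+_{h,g}.\tag{6}
$$

**Step 4: Summation over phases.** Split rounds $1,\dots,t$ into the phases of $h$, truncating the last one at $t$. The first phase is basic. A non-basic phase has level $2g'$, where $g'$ is the level of the preceding phase, and the test fired at the end of that preceding phase.

Apply (5) to every phase that is followed by a non-basic one. Each remaining non-basic phase contributes at most $106g'$ by (4), apart from deviation terms. This is cancelled by the $-109g'$ of its predecessor. Apply (6) to the remaining basic phases. Their levels are distinct and at most $f_t$, so they sum to at most $2f_t$. Each deviation term is used at most once, and we obtain

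$$
\sum_{s\le t}y_s(h)\le6f_t+B_t+X.
$$

This is the second claim. Summing the lower bound in (4) gives $\sum_{s\le t}y_s(h)\ge-876g_t(h)-X$. For $1\le s<t$ and any $h'$, these two inequalities and (2) yield

$$
L_s(h)-L_s(h')=\sum_{u\le s}\big(y_u(h')-y_u(h)\big)\le6f_s+B_s+876g_s(h)+2X\le932g_t(h)+2X.
$$

This proves the first claim. ∎

## 7. Proof of Theorem 4

By Line 2, the conditional expected loss in round $t$ is $\sum_h\rho_t(h)\ell_t(h)-\frac12\sum_hw_t(h)y_t(h)$. Put $W=\sum_{t\le T}\sum_hw_t(h)y_t(h)$. Proposition 3 and (2) give

$$
R(T)=\mathbb E\Big[\max_h\sum_{t\le T}y_t(h)-\frac W2\Big]\le6g_{\min}+\frac12+\mathbb E\Big[\frac{\lambda_T}4+\frac{5B_T}4-\frac W2\Big].\tag{7}
$$

We show that the exploration gain $W$ pays for $\lambda_T$, and then bound $B_T$ by the gaps. For fixed $T$ the levels and the $\mu_t$ are bounded, by induction on $t$, so all expectations below are finite.

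**Control of $\lambda_T$.** Let $\Phi_t=\sum_hw_t(h)/\eta_t(h)$. If $\mu_t>0$, then $\sum_hw'_t(h)=\frac12$. Using $e^x\ge1+x$,

$$
\sum_h\frac{w_t(h)e^{\eta_t(h)\xi_t(h)}}{\eta_t(h)}=\sum_h\frac{w'_t(h)e^{\eta_t(h)\mu_t}}{\eta_t(h)}\ge\sum_h\frac{w'_t(h)}{\eta_t(h)}+\frac{\mu_t}2\ge\Phi_{t+1}-J_t+\frac{\mu_t}2 .
$$

Here $J_t$ is the contribution to $\Phi_{t+1}$ of the experts whose level has just changed. An expert enters each level at most once, so $\Phi_1+\sum_tJ_t\le1$ by (1).

By Lemma 9(b) and $w_t\le2\tilde\rho_t$, the conditional expectation of the left-hand side is at most $\Phi_t+\sum_hw_t(h)y_t(h)+B_t-B_{t-1}$. Summing over $t$ gives $\mathbb E[\lambda_T]/2\le1+\mathbb E[W+B_T]$. Hence (7) becomes

$$
R(T)\le6g_{\min}+1+2\,\mathbb E[B_T].\tag{8}
$$

**Control of $B_T$.** This part of the argument is pathwise. Fix $r\in[1,T]$. The increments of $B_t$ are at most $20$, so the rounds with $B_{t-1}\le r+2X$ contribute at most $r+2X+20$ to $B_T$.

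In any other round, Proposition 3 and (2) give, for every $h$,

$$
r+D_t(h)\le B_{t-1}+932g_t(h)\le1000g_t(h).
$$

With $M=1000\ln(4NT^2)$ it follows that

$$
\eta_t(h)\le\frac M{r+D_t(h)}.\tag{9}
$$

This is immediate if $g_t(h)\le2T$. Otherwise it follows from $\eta_t(h)\le\eta(2T)$ and $r+D_t(h)\le2T$.

For $u>0$ let $S_u=\{h:\eta_t(h)\ge u\}$. This set is either empty or contains $F_t$. By (9), its members have $D_t(h)\le M/u-r$. Thus $\dim_t(S_u)$ is at most the number of indices $i$ with $u\le M/(r+\Gamma_t(i))$. By Lemma 9(c),

$$
\sum_h\tilde\rho_t(h)b_t(h)\le\int_0^\infty\sum_{h\in S_u}\tilde\rho_t(h)v_t(h)\,du\le3\int_0^\infty\dim_t(S_u)\,du\le\sum_{i=1}^d\frac{3M}{r+\Gamma_t(i)}.
$$

For $r>T$ we simply have $B_T\le20r$. Altogether,

$$
B_T\le2X+20+\inf_{r\ge1}\Big\{20r+60M\sum_{t\le T}\sum_{i\le d}\frac1{r+\Gamma_t(i)}\Big\}.
$$

Since $M$ and $g_{\min}$ are $O(\Lambda)$, inserting this in (8) proves the main bound. The worst-case bound follows by taking $r=\sqrt{dT\Lambda}$, and by using $R(T)\le T$ when $\Lambda>T$. ∎

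## 8. Proof of Theorem 5

We hide a winner among many experts that have fallen behind. The learner must then either pay for searching or miss the winner. The same tension underlies the Pareto lower bounds of Lattimore (2015) and Marinov and Zimmert (2021).

Write $\Psi=\Psi(\gamma)$. Let $R^*$ be the algorithm's largest regret over the finitely many deterministic games that can arise in Step 2.

**Step 1: Choice of a scale.** Taking $r=\Psi/2$ in the definition of $\Psi$ gives $\sum_{t,i}1/(r+\gamma_t(i))\ge\Psi/(2\Lambda)$.

Let $n(G)$ count the pairs $(t,i)$ with $\gamma_t(i)\le G$. Put $G_j=2^j\lceil r\rceil$ for $0\le j\le\lceil\log_2T\rceil$. There are at most $5\ln T$ such scales, and the sum above is at most $\sum_j2n(G_j)/G_j$. Hence some integer $G\ge\Psi/2$ satisfies

$$
\frac{n(G)}G\ge\frac\Psi{20\Lambda\ln T}\ge100K .
$$

Since $n(G)\le KT$, this implies $T\ge100G>2000$.

Let $k_t$ be the number of indices $i$ with $\gamma_t(i)\le G$. Define

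$$
n=\sum_{t=G+1}^Tk_t,\qquad q=\frac{16G}n,\qquad m=\lfloor\log_TN\rfloor-3 .
$$

Then $n\ge n(G)-KG\ge0.99\,n(G)$, so $q\le1/(4K)$. Since $N\ge T^4$ and $T>2000$, we also have

$$
1\le m\le G,\qquad m\ge\frac{\Lambda}{6\ln T},\qquad N-1\ge1000\,T^{m+2}.
$$

**Step 2: Two random games.** Label the actions $0,\dots,K-1$. Expert $0$ always recommends action $0$. In rounds $t\le G$ all other experts recommend action $1$. In these rounds action $0$ has loss $0$ and all other actions have loss $1$.

In rounds $t>G$ each expert other than $0$ draws its advice independently. It recommends each of the actions $1,\dots,k_t$ with probability $q$, and action $0$ otherwise. The losses depend on a hidden action $\sigma_t$. Action $0$ has loss $\frac12$. An action $a\ne0$ has loss $0$ if $a=\sigma_t$, and loss $1$ otherwise. We use two laws for $(\sigma_t)$:

- Under $\mathbb P_0$ it is the advice of an additional independent expert, which is not in the class and is never shown.
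- Under $\mathbb P_1$ it is the advice of an expert $h^\sharp$ chosen uniformly among the experts other than $0$.

Every realization has profile $\gamma$. For $t\le G$ we have $\Gamma_t(1)=t-1$, and the other gaps are infinite. For $t>G$ all experts but one have $D_t(h)\ge G$. Hence $\Gamma_t(i)\ge G\ge\gamma_t(i)$ for $i\le k_t$, while $\Gamma_t(i)=\infty$ for $i>k_t$.

Call a round $t>G$ a *probe* if the learner plays an action other than $0$, and a *hit* if it observes loss $0$. Under $\mathbb P_0$ a probe is a hit with conditional probability at most $q$. It therefore costs at least $\frac14$ in expectation relative to expert $0$, and the expected number of hits is at most $4qR^*$.

Suppose that $R^*\le m/(40q)$. Then Markov's inequality gives $\mathbb P_0\{\text{at least }m\text{ hits}\}\le\frac1{10}$.

**Step 3: Comparison of the games.** Fix the learner's internal randomness. Call an expert $h\ne0$ *consistent* if, in each past probe, it recommended the played action exactly when that probe was a hit. Let $\nu_t$ be the number of consistent experts before round $t$.

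Under $\mathbb P_1$, given the history and the current advice, $h^\sharp$ is uniform on the consistent experts. A probe of an action $a\le k_t$ is thus a hit with probability $\hat q_t(a)$, the fraction of consistent experts that recommend $a$. Under $\mathbb P_0$ the probability is $q$. Actions $a>k_t$ never produce hits.

In both games the current advice is independent of the past and has the same law. We can therefore couple the two runs so that, given a common past, they separate in round $t$ with probability at most

$$
\mathbb E\Big[\max_{1\le a\le k_t}|\hat q_t(a)-q|\Big]\le\sqrt{\frac{k_tq}{\nu_t}}\le\frac1{\sqrt{\nu_t}} .
$$

The probability that they first separate in a round with $\nu_t\ge100T^2$ is at most $\frac1{10}$.

Now fix the entire advice table. The history before round $t$ is determined by $t$ and the set of earlier hits. So there are at most $T^m$ histories with fewer than $m$ hits. Under $\mathbb P_1$ each has probability $\nu_t/(N-1)$. The probability of reaching such a history with $\nu_t<100T^2$ is therefore at most $100T^{m+2}/(N-1)\le\frac1{10}$.

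If only the $\mathbb P_1$ run reaches $m$ hits, then the runs separate after a common history with fewer than $m$ hits. Combining the three bounds gives $\mathbb P_1\{\text{at least }m\text{ hits}\}\le\frac3{10}$.

**Step 4: Regret under $\mathbb P_1$.** Let $Z$ count the rounds $t>G$ with $\sigma_t\ne0$. It has mean $16G$ and variance at most $16G$. By Chebyshev's inequality, $\mathbb P_1\{Z<12G\}\le1/G\le\frac1{10}$.

Against $h^\sharp$, the first $G$ rounds contribute at least $-G$ to the regret. Later rounds contribute nonnegative amounts. Each round counted by $Z$ that is not a hit contributes at least $\frac12$. Hence

$$
R^*\ge0.6\cdot\frac{12G-m}2-G\ge G.
$$

We have shown that either $R^*>m/(40q)$ or $R^*\ge G$. By Step 1,

$$
R^*\ge\min\Big\{G,\frac{mn}{640G}\Big\}\ge\frac\Psi{10^5(\ln T)^2}.\qquad∎
$$

## 9. Discussion

We have shown that a sum of inverse gaps bounds the regret on every loss sequence, provided the gaps are read from cumulative losses. For large expert classes it also determines the minimax regret of every gap profile, up to logarithmic terms. The stochastic, contaminated and perturbed regimes then need no separate analysis of the algorithm. It is enough to evaluate the sum.

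Several questions remain. The upper and lower bounds differ by a factor $(\ln T)^2$, and Theorem 5 does not cover small expert classes. Theorem 4 bounds the expected regret, and we do not know whether the same expression bounds the realized regret with high probability.

The analysis depends on the feedback only through Lemma 9, which suggests extensions to other feedback models. It would also be useful to replace the enumeration of experts by calls to an optimization oracle.

## Appendix A. Proof of Lemma 9

We drop the index $t$, and the argument $h$ where it is clear. Let $\theta$ be the linear part of the loss function. Since $\tilde\rho$ has full support, $\bar x-x(h)$ lies in the range of $\Sigma$. We have $\mathbb E[(x(H)-m)O]=\Sigma\theta$ and $O^2\le1$. Therefore $\mathbb E[z]=y$ and $\mathbb E[z^2]\le v$. In particular $y^2\le\min\{1,v\}$, so $\eta y^2\le b$.

(a) If $b=1$, then $\hat y=0$ and the claim follows from $|y|\le1$. Otherwise, let $\bar u$ denote $u$ clipped to $[-1,1]$. The inequality $e^{\bar u}\le1+u+u^2$ holds for all real $u$. Hence

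$$
\mathbb E[e^{\pm\eta\hat y}]\le1\pm\eta y+\eta^2v\le e^{\pm\eta y+\eta b}.
$$

(b) By (a), $\mathbb E[e^{\eta\xi}]\le e^{\eta(y+3b)}$. Since $\eta\le\frac14$, the exponent lies in $[-1,1]$. The claim follows from $e^u\le1+u+u^2$ on that interval and

$$
\eta(y+3b)^2\le4\eta y^2+12\eta b^2\le7b.
$$

(c) Let $M_S=\sum_{h\in S}\tilde\rho(h)(x(h)-\bar x)(x(h)-\bar x)^\top$. By Jensen's inequality and $\rho\le2\tilde\rho$,

$$
M_S\preceq\Sigma+(\bar x-m)(\bar x-m)^\top\preceq\Sigma+\sum_h\rho(h)(x(h)-m)(x(h)-m)^\top\preceq3\Sigma .
$$

Since $S$ contains the support of $\rho$, the point $\bar x$ lies in the affine hull of the advice of $S$. Thus $M_S$ has rank at most $\dim(S)$. The sum in (c) is the trace of $(\Sigma^+)^{1/2}M_S(\Sigma^+)^{1/2}$. This matrix has at most $\dim(S)$ nonzero eigenvalues, each at most $3$. ∎

## Appendix B. Proofs of the Corollaries

**Proof of Corollary 6.** We use the argument behind the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006). For each coordinate $j$ on which the experts do not all agree, put

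$$
V_{t,j}=\min_{x:x_j=1}L_{t-1}(x)-\min_{x:x_j=0}L_{t-1}(x).
$$

If $|V_{t,j}|>g$, then all experts with $D_t(x)\le g$ agree on coordinate $j$. Hence, for every $g$, the number of $i$ with $\Gamma_t(i)\le g$ is at most the number of $j$ with $|V_{t,j}|\le g$. This gives

$$
\sum_i\frac1{1+\Gamma_t(i)}\le\kappa_t:=\sum_j\frac1{1+|V_{t,j}|}.
$$

The variable $V_{t,j}$ equals $(t-1)u_j$ plus a function of the other coordinates of $u$. For $t\ge2$ it therefore has density at most $\phi/(t-1)$. Also $|V_{t,j}|\le t-1$. Thus $\mathbb E[\kappa_t]\le2n\phi(\ln t)/(t-1)$ for $t\ge2$, while $\kappa_1\le n$. Theorem 4 with $r=1$ gives the first claim.

The series $\sum_{t\ge2}\kappa_t/(\ln t)^3$ has finite expectation, so it converges almost surely. Whenever it does, $\sum_{t\le T}\kappa_t=O((\ln T)^3)$. Applying Theorem 4 with $u$ fixed gives the second claim. ∎

For the other two corollaries we use a comparison with an integral. For $\Delta\in(0,1]$, $C\ge0$ and $r\ge1$,

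$$
\sum_{k=0}^{T-1}\frac1{r+(\Delta k-C)_+}\le\frac1\Delta\Big(\frac{1+C}r+\ln(1+T)\Big).\tag{10}
$$

**Proof of Corollary 7.** For (a), inequality (10) gives

$$
\Psi(\Gamma)\le r+A\Big(\frac{1+C}r+\ln(1+T)\Big).\tag{11}
$$

Take $r=1+\sqrt{AC}$ and note that $A\ge\Lambda$.

For (b), sort the $\Delta_i$ in increasing order. The gaps $D_t(a)$ are nondecreasing in $t$, so $\Gamma_t(i)\ge\Delta_i\min\{t-1,\tau\}$. Take $r=1$ and apply (10) with $C=0$ to the first $\tau$ rounds. Each later round adds at most $A/\tau$ to the bound on $\Psi(\Gamma)$. ∎

**Proof of Corollary 8.** Let $k_t$ be the smallest $n_{t-1}(h)$ among the experts that disagree with $h^*$ in round $t$, with $k_t=\infty$ if there are none. Any set with $\dim_t(S)\ge1$ contains such an expert. Hence $\Gamma_t(i)\ge(\Delta k_t-C)_+$ for all $i$.

We claim that, for every integer $k\ge1$, at most $k\mathfrak e$ rounds have $k_t<k$. The argument follows Russo and Van Roy (2013). Process these rounds in order and distribute them among $k$ lists. In round $t$, take a disagreeing expert with fewer than $k$ earlier disagreements. Some list contains none of those disagreements, and we append $t$ to it. Every list remains a chain, which proves the claim.

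It follows that the $j$-th smallest $k_t$ is at least $\lceil j/\mathfrak e\rceil-1$. Thus $\sum_{t,i}1/(r+\Gamma_t(i))$ is at most $d\,\mathfrak e$ times the left-hand side of (10). This gives (11) with $A=d\,\mathfrak e\Lambda/\Delta$, and we again take $r=1+\sqrt{AC}$. ∎
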